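# Ockham's Razor, Bayesian Conditioning, and Retraction-efficient Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly's efficiency argument explains Ockham's razor by the retractions that it saves, whereas Bayesians build the razor into a prior probability. This paper shows that a prior can deliver the savings. A Bayesian is understood to accept an answer when its posterior probability passes a high threshold and to retract it when that probability falls below one half. Suppose that sampling is i.i.d., that there are countably many answers, and that the possible distributions form a compact set in total variation (a weaker condition, which admits unbounded regression coefficients, suffices). Then for every convergent method and every $\varepsilon>0$, some Bayesian converges in every world and, in every world, retracts in expectation at most $1+\varepsilon$ times as much as the given method, plus $\varepsilon$. In the inference of polynomial degree under normal noise, a single prior approaches the optimal worst-case number of retractions for every answer as the threshold tends to one, and it obeys a statistical version of the razor. Ordinary smooth priors can be unboundedly inefficient with just two effects. If the compactness condition is dropped, all convergent Bayesians can be.

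## 1 The Puzzle of the Prior

A Bayesian can account for the preference for simple theories by adopting a prior probability that favors them, but must then account for the prior. Kelly (2007) offered another explanation: in deterministic problems satisfying his axioms, the Ockham methods are the ones that reach the truth with the fewest and earliest retractions in the worst case. He suggested that this explanation also underwrites Bayesian practice, because his measure of simplicity is updated by the formula for conditioning (section 9). As he noted, however, that measure is not a probability. Nor did his theory cover statistical inference, which he identified as its ultimate aim (section 12). So can anyone who conditions a genuine prior on random samples be an efficient finder of the truth?

The familiar Bayesian guarantees do not settle the matter. Martingale arguments show that a Bayesian expects few collapses of confidence, but the expectation is taken with respect to the prior under examination. Consistency theorems that hold at each parameter (Schwartz 1965, Kleijn 2021) do not count the reversals along the way. Error guarantees under optional stopping, for simple or group-invariant null hypotheses (Hendriksen et al. 2021), protect a true null. They do not govern the succession of false theories that one accepts while the effects in a complex world are still coming into view.

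Later developments of the efficiency argument do not settle it either. Kelly and Mayo-Wilson (2010a) extend the argument to randomized methods, and they show (2010b) that nature can force repeated retractions in causal inference. Genin and Kelly (2017) characterize statistical verifiability, a line of work continued by Boeken et al. (2026). For suitably ordered questions, Genin (2018) constructs methods whose chance of being right never drops by much, and he derives a statistical razor from that property. His methods are assembled from tests rather than from a prior.

There is a way to give frequentist properties to a prior. Müller and Norets (2016) use a fixed point to obtain credible sets with correct coverage on finite parameter spaces, and Duanmu et al. (2023) extend the approach to compact spaces. I borrow their idea. Retractions pose an additional difficulty, however. They accumulate over an infinite horizon, and the true answer is a discontinuous function of the world. Prior weight placed on ever fainter effects can pass, in the limit, to a world in which the effects are absent. Compactness does nothing to prevent that.

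The main step below is to show that the accounting of retractions prevents it. The result is a complete class theorem, in the spirit of Wald (1950): under a compactness condition, any convergent method can be matched in retractions, world by world and as closely as desired, by a Bayesian. Neither smoothness nor finite dimension is assumed, and the answers need not be nested.

## 2 Statistical Effects

A *world* is a probability measure $w$ on a measurable space $\Omega$. In $w$, the observations $X_1,X_2,\ldots$ are independent with distribution $w$, and chance and expectation are written $P_w$ and $E_w$. A *problem* is a pair $(K,\Pi)$, where $K$ is a set of worlds and $\Pi$ partitions $K$ into countably many *answers*. The answer true in $w$ is $T_w$. Topological terms refer to the metric

$$d(w,v)=\sup_A|w(A)-v(A)|$$

on $K$. Since $d(w^n,v^n)\le n\,d(w,v)$, the expectation of a bounded function of finitely many observations is continuous in the world.

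A *strategy* $\sigma$ produces, at each stage $n\ge1$, an output $\sigma_n\in\Pi\cup\{?\}$ that depends measurably on the first $n$ observations and, possibly, on an independent random seed. It is a *solution* iff $P_w(\sigma_n=T_w)\to1$ for each $w\in K$.

Three examples will be used.

1. *Two effects.* The observations are normal in the plane, with identity covariance and mean $\alpha a+\beta b$. Here $a=(\cos\phi,\sin\phi)$ and $b=(\cos\phi,-\sin\phi)$ for a fixed $\phi\in(0,\pi/4)$. The question is which of $\alpha,\beta$ are nonzero. This is regression on two correlated predictors.
2. *Polynomial degree.* An observation is a pair $(x,y)$, where $x$ is uniform on $[0,1]$ and $y$ is $f(x)$ plus independent standard normal noise. The law $f$ is an arbitrary polynomial, and the question is its degree. The zero polynomial has degree $-1$.
3. *Polynomial form.* Sampling is as in example 2, and all coefficients lie within a fixed bound. The degree is unrestricted, and the question is which monomials occur in $f$.

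## 3 Costs of Inquiry

Strategy $\sigma$ *retracts* at stage $n+1$ iff $\sigma_n\ne{?}$ and $\sigma_{n+1}\ne\sigma_n$. Let $r(\sigma,w)$ be the expected total number of retractions in $w$. Kelly's *retractions in chance* are given by

$$\rho(\sigma,w)=\sum_{n\ge1}\sum_{T\in\Pi}\big(P_w(\sigma_n=T)-P_w(\sigma_{n+1}=T)\big)^+.$$

Evidently $\rho\le r$. In the efficiency results below, the Bayesian is charged $r$ and the competitor is charged only $\rho$.

A *prior* is a Borel probability measure $\mu$ on $K$. Answers will be Borel whenever priors are discussed. Put $M^n_T=\int_Tw^n\,d\mu(w)$ and $M^n=\sum_TM^n_T$. The *posterior probability* of $T$ is

$$\mu_n(T)=\frac{dM^n_T}{dM^n}(X_1,\ldots,X_n).$$

Call $\mu$ *open-minded* iff $w^n\ll M^n$ for all $w$ and $n$, so that the posterior is almost surely well defined in every world. By continuity, any prior with atoms on a dense subset of $K$ is open-minded.

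For $0<\delta<1/2$, the *Bayesian strategy* $\sigma_{\mu,\delta}$ begins with no answer. It accepts $T$ when $\mu_n(T)>1-\delta$ and keeps $T$ until $\mu_n(T)<1/2$. It outputs '?' whenever it holds no answer. The gap between the thresholds plays the role of Kelly's stalwartness, by keeping small fluctuations from counting as changes of opinion. The retractions of $\sigma_{\mu,\delta}$ are exactly the occasions on which an answer passes from near certainty to being more probably false than true.

Call a prior for example 1 *smooth* iff it has an atom at the origin and has, on each of the two lines and on the plane, a bounded density that is continuous and positive at the origin. One might expect such a prior to yield about two retractions at worst.

**Proposition 1 (smooth priors are inefficient)** *In example 1, let $\mu$ be smooth, let $0<\delta<1/2$, and let $w_h$ have mean $(h,0)$. For each $k$,*

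$$\liminf_{h\downarrow0}P_{w_h}(\sigma_{\mu,\delta}\text{ retracts at least }k\text{ times})\ge\frac2\pi\arccos(\tan\phi)>0.$$

*Hence $r(\sigma_{\mu,\delta},w_h)\to\infty$.*

**Proof.** Put $\ell=\log(1/h^2)$ and fix $1/\cos^2\phi<t_1<t_2<1/\sin^2\phi$. Consider the stages $n=t\ell/h^2$ with $t\in[t_1,t_2]$. All estimates hold in probability, uniformly over these stages.

Let $S_n=(U_n,V_n)$ be the sum of the observations. Then $S_n=(nh,0)+O(\sqrt\ell/h)$, so $S_n/n\to0$. Take likelihoods relative to the origin and complete the square. Up to bounded terms, the logarithms of the unnormalized posterior weights of the four answers are

$$0,\qquad\frac{(a\cdot S_n)^2}{2n}-\frac{\log n}2,\qquad\frac{(b\cdot S_n)^2}{2n}-\frac{\log n}2,\qquad\frac{|S_n|^2}{2n}-\log n.$$

After division by $\ell$, the middle two tend to $(t\cos^2\phi-1)/2$ and the last tends to $t/2-1$. By the choice of $t_1,t_2$, the two one-effect answers therefore have joint posterior probability tending to one. Their log odds are

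$$\sin(2\phi)\,U_nV_n/n+O(1)=\sqrt\ell\,\big(\sin(2\phi)B(t)+o(1)\big),$$

where $V_n$ is represented as $(\sqrt\ell/h)B(t)$ for a standard Brownian motion $B$. By the arcsine law, $B$ has a zero in $(t_1,t_2)$ with probability $(2/\pi)\arccos\sqrt{t_1/t_2}$. In that event it almost surely changes sign infinitely often there. Any fixed $k$ of those changes produce $k$ retractions once $h$ is small. Finally, let $t_1/t_2$ approach $\tan^2\phi$. $\dashv$

Instability between equally good false models is known from the study of misspecification (Berk 1966, Yang and Zhu 2018, Huggins and Miller 2023). Proposition 1 shows that it also produces unboundedly many retractions on the way to a correctly specified model.

## 4 Empirical Complexity and Ockham's Razor

For $c:K\to\{0,1,\ldots,\infty\}$, write $K_k=\{w:c(w)\le k\}$, with $K_{-1}=\emptyset$. Call $c$ a *complexity ranking* iff, for each finite $k$ and each sequence $w_i\in K_k$ converging to some $w\in K$:

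1. $w\in K_k$; and
2. $w\in K_{k-1}$ if $T_w$ is false in every $w_i$.

Thus, a world is strictly simpler than the rivals that mimic it arbitrarily well. Related topological ranks are familiar from deterministic learning theory (e.g., Luo and Schulte 2006). The number of nonzero coefficients is a ranking in examples 1 and 3, and the degree plus one is a ranking in example 2 (lemma 5).

There is no need to argue that one ranking is the correct one, because every solution supplies its own. The proof, given in the appendix, is a version of Kelly's forcing argument.

**Proposition 2 (retractions yield a ranking)** *Let $\sigma$ be a solution and let $0<\eta<1$. There is a complexity ranking $c$ such that $c(w)\le\rho(\sigma,w)+\eta$ for all $w$. Moreover, each answer is a countable union of closed sets.*

Given a ranking, put $c(T)=\min_{w\in T}c(w)$. Say that $T$ is *extravagant in* $w$ iff $T$ is false in $w$ and $c(w)\le c(T)<\infty$. Kelly's strong razor permits only the uniquely simplest answer compatible with experience, so that one errs only when the world is more complex than one's answer. Its statistical counterpart requires a small chance of *ever* producing an extravagant answer.

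## 5 A Regularity Assumption

Call $F\subseteq K$ *proper* iff there are events $\Omega_1\subseteq\Omega_2\subseteq\cdots$ with union $\Omega$ such that

$$\{w\in F:w(\Omega_i)\ge1/i\}\quad\text{is compact for each }i.$$

Every compact set is proper. That covers the set of all distributions on a finite sample space, as well as the set of densities on a cube with a given Lipschitz bound. The definition also allows parameters to run off to infinity, provided that the observations do so too. In all three examples, each $K_k$ is proper (lemma 5). Proper sets are closed and $\sigma$-compact, and their closed subsets are proper.

Some such assumption is needed. The omission of a single limiting world can make every convergent Bayesian unboundedly inefficient.

**Proposition 3 (a problem with no efficient prior)** *Let $Y$ take value $i\ge1$ with chance $2^{-i}$, and let $w_j$ be the distribution of $\min(Y,j)$. Let $K=\{w_1,w_2,\ldots\}$, with each world a separate answer. For each $\varepsilon>0$, some solution has $r\le\varepsilon$ in every world. But if $\sigma_{\mu,\delta}$ is a solution, then $r(\sigma_{\mu,\delta},w_j)\to\infty$ as $j\to\infty$.*

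**Proof.** If $i<j$, then in $w_j$ the first $k$ observations that are at least $i$ are all equal to $i$ with chance $2^{-k}$. Consider the strategy that answers $w_i$ when the sample maximum is $i$ and has occurred at least $i+m$ times, and otherwise outputs '?'. It is a solution, and its expected retractions are at most $\sum_i2^{-i-m}=2^{-m}$.

If $\sigma_{\mu,\delta}$ is a solution, then each $p_i=\mu(\{w_i\})$ is positive. Put $t_i=\sum_{l>i}p_l$, and let $k_i$ be the least $k\ge1$ with $2^kp_i>t_i/\delta$. Suppose that the first $k_i$ observations that are at least $i$ all equal $i$. Then the worlds before $w_i$ are refuted, and $w_i$ has $2^{k_i}$ times the likelihood of each later world. So $w_i$ is accepted. In a later world it is then almost surely refuted. Hence

$$r(\sigma_{\mu,\delta},w_j)\ge\sum_{i<j}2^{-k_i}\ge\tfrac12\sum_{i<j}\min(1,\delta p_i/t_i).$$

The series diverges, because $\prod_{i\le j}(1+p_i/t_i)=1/t_j\to\infty$. $\dashv$

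If the distribution of $Y$ itself is added as a further answer, the problem becomes compact. The new world can be ranked zero and the others one, and the next proposition then provides a Bayesian who retracts about once at worst.

## 6 General Argument for Efficient Priors

The main result is the following. Its proof is in the appendix.

**Proposition 4 (every proper ranking has an efficient prior)** *Let $c$ be a complexity ranking such that $K_k$ is proper for each finite $k$. Suppose that each answer is $\sigma$-compact, which is automatic if $c$ is everywhere finite. Let $\nu$ be any prior and let $0<\gamma<1$. Then there is an open-minded prior $\mu\ge(1-\gamma)\nu$ with the following properties.*

1. *In every world $w$, $\mu_n(T_w)\to1$ almost surely.*
2. *For every $0<\delta\le1/16$ and every $w$ of finite rank,*
$$r(\sigma_{\mu,\delta},w)\le c(w)+\varepsilon(\delta)\,(c(w)+1),\qquad\text{where }\varepsilon(\delta)=1200\sqrt\delta/\gamma.$$
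3. *For the same $\delta$ and $w$, the chance that $\sigma_{\mu,\delta}$ ever produces an answer extravagant in $w$ is at most $\varepsilon(\delta)(c(w)+1)$.*

One prior serves for all of these thresholds, and $\varepsilon(\delta)$ does not depend on the problem. The numerical constant has not been optimized.

The idea is to give each world a budget of slightly more than one retraction per unit of complexity, and to add prior weight only at worlds that exhaust their budgets. Consider a world very close to a simpler one. For a long time the Bayesian behaves alike in both, so the more complex world can exhaust its larger budget only through an appreciable chance of *two* late retractions. The second of these withdraws an answer that was accepted late and with high confidence, which is rare by the Bayesian's own lights. So such worlds carry little weight. Repeating the estimate shows that the added weight decays geometrically along a suitable sequence of ever closer approaches to the simpler worlds. Hence none of it changes answers in the limit.

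**Corollary 1 (Bayesian strategies match all solutions)** *Let $K$ be proper, let $\sigma$ be any solution, and let $\varepsilon>0$. There are $\mu$ and $\delta$ such that $\sigma_{\mu,\delta}$ converges almost surely to the truth in every world and*

$$r(\sigma_{\mu,\delta},w)\le(1+\varepsilon)\,\rho(\sigma,w)+\varepsilon\qquad\text{for every }w\in K.$$

**Proof.** Assume $\varepsilon\le1$, and apply proposition 2 with $\eta=\varepsilon/3$. Since $K$ is proper, the closed sets $K_k$ are proper and the answers are $\sigma$-compact. Apply proposition 4, choosing $\delta$ so that $\varepsilon(\delta)\le\varepsilon/3$. $\dashv$

Corollary 1 involves no complexity classes and no averaging over worlds. When the problem has a natural ranking, one also obtains an efficiency theorem in Kelly's worst-case form.

**Corollary 2 (statistical Ockham efficiency)** *Let $c$ be a finite ranking that is constant on answers and has each $K_k$ proper. Suppose that the closure of each answer of rank $k\ge1$ includes an answer of rank $k-1$. These conditions hold in examples 1–3. Then every solution $\sigma$ satisfies*

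$$\sup_{w\in T}\rho(\sigma,w)\ge c(T)\qquad\text{for each answer }T.$$

*The prior $\mu$ of proposition 4 satisfies*

$$\lim_{\delta\to0}\ \sup_{w\in T}r(\sigma_{\mu,\delta},w)=c(T)\qquad\text{for each answer }T,$$

*and the chance of its ever yielding an extravagant answer tends to zero with $\delta$, uniformly on each $K_k$.*

**Proof.** Let $c'$ be the ranking obtained from $\sigma$ and $\eta$ by proposition 2. By induction on $k$, each answer $T$ with $c(T)=k$ contains a world with $c'\ge k$. For otherwise $c'\le k-1$ on $T$, so $c'\le k-2$ on any other answer included in its closure, contrary to the induction hypothesis. Let $\eta\to0$ to obtain the lower bound. The rest follows from proposition 4, and the examples are checked in lemma 5. $\dashv$

The slack cannot in general be removed. In example 1, every solution produces some complex answer with positive chance at the origin, by absolute continuity, and so has $\rho>0$ there.

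Since $\nu$ is arbitrary, efficiency requires no presumption that the truth is probably simple. One may put weight $1-\gamma$ on as complex an answer as one likes. Alternatively, $\nu$ may be chosen to make retractions prompt, as in the following standard estimate.

**Proposition 5 (retraction times for normal means)** *Let the worlds be normal distributions on $\mathbb R^p$ with identity covariance, identified with their means. Let $\mu\ge(1-\gamma)\nu$, let $\Delta,\beta>0$, and let the Euclidean ball $D$ of radius $\Delta/8$ about $w$ have $\nu(D)>0$. With chance at least $1-\beta$ in $w$, strategy $\sigma_{\mu,\delta}$ holds no answer at Euclidean distance $\Delta$ or more from $w$ at any stage*

$$n>\Delta^{-2}\max\left\{\frac{64p}{\beta},\ 3\log\frac{2}{(1-\gamma)\nu(D)}\right\}.$$

When $\nu(D)$ is at least polynomial in $\Delta$, this is of order $\Delta^{-2}\log(1/\Delta)$. Any method needs order $\Delta^{-2}$ observations to distinguish means that are $\Delta$ apart.

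## 7 Conclusion

In proper statistical problems, a commitment to Bayesian conditioning costs arbitrarily little in retractions, provided that the prior and the threshold are chosen well. In curve fitting, the chosen prior is asymptotically as efficient as any method can be, and it obeys Ockham's razor with high chance. So there is a reason for adopting such a prior that does not appeal to the prior itself. The reason is also selective, since smooth priors already fail it with two correlated effects.

Several limitations should be recorded. (1) The prior is obtained from a fixed point and a limit, and no algorithm is given. (2) Efficiency is assessed from the outset of inquiry. It has been shown that some efficient prior obeys the razor, but not that every efficient method does. (3) The retractions counted are losses of high confidence. The total variation of the posterior is a different cost and has not been bounded. (4) Proposition 3 shows that properness cannot simply be dropped, but it may be possible to weaken it. In particular, example 3 with unbounded coefficients is not covered.

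## 9 Appendix: Proofs of Propositions

A *core* is a finite union of compact sets, each of which is included in a single answer. The true answer is locally constant on a core. Distance to the empty set is infinite.

For $m\ge1$, put $\delta_m=16^{-m}$. Let $s$ be uniform on $[1,2]$ and independent of everything else. Given a prior, *rule $m$* is the Bayesian strategy with acceptance threshold $1-s\delta_m$ and retraction threshold $s/(1+s)\in[1/2,2/3]$. The random thresholds serve only to make expected costs continuous in the prior. Define two costs:

- $L^{1,m}_H$ is the number of retractions of rule $m$ through stage $H$.
- $L^{0,m}_H$ is the indicator that rule $m$ produces, by stage $H$, an answer extravagant in the true world.

Both are at most $H$. The subscript is omitted when $H=\infty$. Expectations include the average over $s$.

**Proof of proposition 2.** Let $\rho_N(w)$ be the part of the sum defining $\rho(\sigma,w)$ in which $n<N$. Both $\rho_N$ and $\rho(\sigma,\cdot)$ are lower semicontinuous, being sums of nonnegative continuous functions.

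Suppose that $w_i\to w$ and that $T_w$ is false in every $w_i$. In $w_i$, the chance of producing $T_w$ tends to zero, so

$$\rho(\sigma,w_i)\ge\rho_N(w_i)+P_{w_i}(\sigma_N=T_w).$$

Letting first $i$ and then $N$ tend to infinity gives

$$\liminf_i\rho(\sigma,w_i)\ge\rho(\sigma,w)+1.$$

Let $c(w)$ be the least $k\ge0$ such that $\rho(\sigma,w)\le k+1-\eta$, or $\infty$ if there is none. Then $c\le\rho+\eta$, and each $K_k$ is closed. If the above $w_i$ lie in $K_k$, then $\rho(\sigma,w)\le k-\eta$, so $k\ge1$ and $w\in K_{k-1}$. Finally,

$$T=\bigcup_N\bigcap_{n\ge N}\{w:P_w(\sigma_n=T)\ge2/3\}.\quad\dashv$$

**Proof of proposition 4.** The remark about finite $c$ is in lemma 1. Since $K$ is $\sigma$-compact, some prior $\nu^0$ has atoms on a dense set. Put

$$\nu'=(1-\gamma/2)\nu+(\gamma/2)\nu^0,\qquad\Lambda=300/\gamma,\qquad\varepsilon_m=\Lambda4^{-m},\qquad\eta_j=2^{-10j}.$$

Fix an integer $b$ with $2^b\ge\Lambda$.

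*Step 1: an exhaustion by cores.* Enumerate compact subsets of answers that together cover $K$. Start with $C_0=\emptyset$. Given a core $C_j$, lemma 2 supplies $N_j\ge1$ and a guess $G_j$, based on $N_j$ observations, such that

$$P_w(G_j\ne T_w)\le\eta_j\ \text{ on }C_j,\qquad P_w(G_j\text{ is extravagant in }w)\le\eta_j\ \text{ on }K.$$

Take events $\Omega_i$ witnessing the properness of $K_{2^j}$. By Dini's theorem, $w(\Omega_i)\to1$ uniformly on $C_j$. So for large $i$, the event $A_j=\Omega_i$ satisfies $w(A_j)\ge1-\eta_j$ on $C_j$, and $\{w\in K_{2^j}:w(A_j)\ge\eta_j\}$ is compact. By lemma 1, each of the sets

$$\{w\in K_k:\ w(A_j)\ge\eta_j,\ \ d(w,K_{k-1})\ge\eta_j/(2N_j^2)\},\qquad k\le2^j,$$

is a core. Let $C_{j+1}$ be the union of these sets, of $C_j$, and of an initial segment of the enumeration. Take the segment to have length at least $j+1$ and to be long enough that

$$\nu'(K\setminus C_{j+1})\le2^{-j-3}.\tag{1}$$

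The cores $C_j$ increase to $K$.

Choose a countable $S\subseteq K$ that includes a dense subset of each $T\cap C_i$ and of each $T\cap\{c=k\}$. If $c(w)=k<\infty$ and $K_{k-1}\ne\emptyset$, choose a *shadow* $w^*\in S\cap K_{k-1}$ with $d(w,w^*)\le2d(w,K_{k-1})$. This is possible because $K_{k-1}$ is closed. By construction, every world $w\notin C_{j+1}$ of finite rank is of at least one of three kinds:

- *high*: $c(w)>2^j$;
- *far*: $w(A_j)<\eta_j$;
- *near*: $w$ has a shadow, and $d(w,w^*)\le\eta_j/N_j^2$.

*Step 2: demands and a fixed point.* Fix a finite horizon $H$. A *cost demand* is a triple $(a,m,w)$ with $a\in\{0,1\}$, $m\ge1$, and $w\in S$ of finite rank. Its *excess* under a prior $\mu$ is

$$g_{a,m,w}=E_wL^{a,m}_H-a\,c(w)-\varepsilon_m(c(w)+1).$$

A *convergence demand* is a pair $(i,w)$ with $i\ge1$ and $w\in S\cap C_i$. Its excess is

$$g_{i,w}=E_w\max_{N_{3i+b}\le n\le H}(1-\mu_n(T_w))^2-2^{-i},$$

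where an empty maximum is zero. A demand is *met* iff its excess is at most zero.

Let $I$ be a finite, nonempty set of demands that contains $(a,m,w^*)$ whenever it contains $(a,m,w)$ and $w$ has a shadow. Every finite set of demands extends to such a set, because shadows have lower rank. For a vector $\lambda\ge0$ indexed by $I$, with total weight $|\lambda|\le\gamma$, form a prior by taking $(1-|\lambda|)\nu'$ and adding, for each $x\in I$, an atom of weight $\lambda_x$ at the world of $x$.

By lemma 4, the vector $g(\lambda)$ of excesses is continuous in $\lambda$. Apply Brouwer's theorem to the map that sends $\lambda$ to the Euclidean projection of $\lambda+g(\lambda)$ onto the set of permitted vectors. At a fixed point, $g(\lambda)\cdot(\lambda'-\lambda)\le0$ for all permitted $\lambda'$. Hence, with $v=\max(0,\max_xg_x)$,

$$\lambda_x>0\ \Rightarrow\ g_x=v,\qquad\qquad v>0\ \Rightarrow\ |\lambda|=\gamma.\tag{2}$$

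*Step 3: the weight cannot escape.* In this step, let $\mu$ be the prior at the fixed point. Let $\mathbb P$ and $\mathbb E$ refer to drawing a world $W$ from $\mu$ and then sampling from $W$. Put

$$t_j=\mu(K\setminus C_j),\qquad B=\sup_{j\ge0}2^jt_j.$$

Then $B\ge t_0=1$, and $B$ is finite by (1) and the finiteness of $I$. We show that $B=1$. By the choice of $G_j$ and $A_j$,

$$\mathbb P(G_j\ne T_W)\le2B2^{-j},\qquad\mathbb P(X_1\notin A_j)\le2B2^{-j}.\tag{3}$$

Let $\lambda^i$ be the measure on $K$ contributed by the convergence demands with index $i$. Let $\lambda^{a,m}$ be the measure contributed by the cost demands with indices $a,m$. Each of these measures is at most $\mu$. By (2), each demand of positive weight has nonnegative excess. Integrating that inequality and applying lemma 3(c) and (3) gives $2^{-i}\lambda^i(K)\le10B2^{-3i-b}$, so

$$\lambda^i(K)\le10B4^{-i}/\Lambda.\tag{4}$$

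In the same way, lemma 3(a) gives

$$\int(c+1)\,d\lambda^{a,m}\le10\delta_m/\varepsilon_m=10\cdot4^{-m}/\Lambda.\tag{5}$$

Fix $j\ge0$, and consider the weight outside $C_{j+1}$. Convergence demands there have $i>j$, so by (4) they contribute at most $4B2^{-j}/\Lambda$. By (5), cost demands with $m>j$ contribute at most $7\cdot2^{-j}/\Lambda$.

Now fix $a$ and $m\le j$, and write $L=L^{a,m}$ and $N=N_j$. Note that $\eta_j\le\sqrt{\eta_j}\le\delta_m2^{-j}$.

Case: high worlds. By (5),

$$\varepsilon_m\lambda^{a,m}(\text{high})\le10\,\delta_m2^{-j}.$$

Case: far worlds. Each atom $w$ of $\lambda^{a,m}$ has $E_wL\ge\varepsilon_m$. By lemma 3(a), (3), and the Cauchy–Schwarz inequality,

$$\begin{aligned}\varepsilon_m\lambda^{a,m}(\text{far})&\le\mathbb E[L;\,X_1\notin A_j]+\mathbb E[L;\,X_1\in A_j,\ W\text{ far}]\\&\le20B\delta_m2^{-j}+2\sqrt{\eta_j}\ \le\ 22B\,\delta_m2^{-j}.\end{aligned}$$

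Case: near worlds. Let $w$ be a near atom of $\lambda^{a,m}$. By (2), its excess is at least that of its shadow. Since $c(w)\ge c(w^*)+1$,

$$E_wL_H\ge E_{w^*}L_H+a+\varepsilon_m.\tag{6}$$

An answer extravagant in $w$ has rank greater than $c(w^*)$, so it is also extravagant in $w^*$. Thus, on the same data, either cost is at least as great in $w^*$ as in $w$. Costs through stage $N$ lie in $[0,N]$, so

$$E_wL_{\min(N,H)}\le E_{w^*}L_H+N^2d(w,w^*)\le E_{w^*}L_H+\eta_j.$$

Also $L_H\le L_{\min(N,H)}+a+(L-L_N-a)^+$. Together with (6), these inequalities yield

$$\varepsilon_m\le\eta_j+E_w(L-L_N-a)^+.$$

Integrate over the near atoms and apply lemma 3(b) and (3):

$$\varepsilon_m\lambda^{a,m}(\text{near})\le2\eta_j+60B\delta_m2^{-j}\le62B\,\delta_m2^{-j}.$$

The three cases give $\lambda^{a,m}(K\setminus C_{j+1})\le94B4^{-m}2^{-j}/\Lambda$. The sum of these bounds over $a$ and $m$ is at most $63B2^{-j}/\Lambda$. Collecting all contributions, and using (1) and $\Lambda\ge300$,

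$$2^{j+1}t_{j+1}\le\frac14+\frac{2(4+7+63)B}{\Lambda}\le\frac34B.$$

So $B\le\max(1,3B/4)$, and therefore $B=1$. Now (4) and (5) give $|\lambda|\le10/\Lambda=\gamma/30$. By (2), $v=0$. Thus $\mu$ meets every demand in $I$ at horizon $H$, and

$$\mu\ge(1-\gamma/2)\nu',\qquad\mu(K\setminus C_j)\le2^{-j}\ \text{ for all }j.\tag{7}$$

The bounds (7) do not depend on $I$ or $H$.

*Step 4: passage to the limit.* Take finite sets $I_h$ as in step 2 that increase to the set of all demands. Let $\mu^h$ be the prior obtained for $I_h$ at horizon $h$. For $j\ge1$, let $\kappa^h_j$ be the restriction of $\mu^h-(1-\gamma/2)\nu'$ to $C_j\setminus C_{j-1}$, regarded as a measure on the compact space $C_j$. Pass to a subsequence along which, for every $j$, $\kappa^h_j$ converges weakly to a measure $\kappa_j$ on $C_j$. Define

$$\mu=(1-\gamma/2)\nu'+\sum_j\kappa_j.$$

By (7), the measures with $j>J$ have total mass at most $2^{-J}$, uniformly in $h$. So $\mu$ is a probability measure. It is open-minded, and $\mu\ge(1-\gamma/2)^2\nu\ge(1-\gamma)\nu$.

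Fix $n$ and put $\Phi(w)=(1_T(w)\,w^n)_{T\in\Pi}$, with the norm obtained by summing the total variation norms of the components. The map $\Phi$ is continuous on each core $C_j$. By a partition of unity, it is there a uniform limit of finite sums $\sum_l\varphi_l(w)\Phi(w_l)$ with real continuous $\varphi_l$. So weak convergence implies that $\int\Phi\,d\kappa^h_j\to\int\Phi\,d\kappa_j$ in norm. The uniform tail bound then gives $\int\Phi\,d\mu^h\to\int\Phi\,d\mu$ in norm.

Excesses are nondecreasing in the horizon, so each demand is met at each fixed horizon by $\mu^h$ for all large $h$. By lemma 4, it is met by $\mu$.

*Step 5: all worlds and all thresholds.* For fixed $\mu$ and $H$, the expression defining the excess of a cost demand is continuous in $w$ on each $T\cap\{c=k\}$. The expression for a convergence demand is continuous on each $T\cap C_i$. By the choice of $S$, the inequalities extend to all worlds in those sets. Let $H\to\infty$. By monotone convergence,

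$$E_wL^{a,m}\le a\,c(w)+\varepsilon_m(c(w)+1)\qquad\text{if }c(w)<\infty,\tag{8}$$

$$E_w\sup_{n\ge N_{3i+b}}(1-\mu_n(T_w))^2\le2^{-i}\qquad\text{if }w\in C_i.\tag{9}$$

Each world lies in $C_i$ for all large $i$, so (9) proves claim 1.

Given $\delta\le1/16$, choose $m$ with $\delta_{m+1}<\delta\le\delta_m$. Then $\varepsilon_m\le4\Lambda\sqrt\delta=\varepsilon(\delta)$. For every value of $s$, each answer accepted by $\sigma_{\mu,\delta}$ is held by rule $m$ at the time of acceptance. Each passage of its posterior from above $1-\delta$ to below $1/2$ contains a distinct retraction by rule $m$. So (8) proves claim 2 when $a=1$ and claim 3 when $a=0$. $\dashv$

**Proof of proposition 5.** The sample means form a reverse martingale. By the maximal inequality, with chance at least $1-\beta$ they remain within $\Delta/8$ of $w$ at all the stated stages. They are then within $\Delta/4$ of each point of $D$, and at least $7\Delta/8$ from any answer $T$ of the stated kind. Comparing likelihoods,

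$$\mu_n(T)\le e^{-45n\Delta^2/128}/\mu(D)\le e^{-n\Delta^2/3}/\mu(D)<1/2.\quad\dashv$$

## 10 Appendix: Lemmas

In lemmas 1–4, $c$ is a complexity ranking with each $K_k$ proper.

**Lemma 1 (cores away from simpler worlds)** *Every compact subset of $K_k\setminus K_{k-1}$ is a core. If $c$ is everywhere finite, each answer is $\sigma$-compact.*

**Proof.** By the second clause in the definition of a ranking, the true answer is locally constant on $K_k\setminus K_{k-1}$. A compact subset therefore meets finitely many answers, each in a compact set. The compact sets

$$\{w\in K_k:\ w(\Omega_i)\ge1/i,\ \ d(w,K_{k-1})\ge1/i\},\qquad i\ge1,$$

cover $K_k\setminus K_{k-1}$, which proves the second claim. $\dashv$

**Lemma 2 (guessing on a core)** *For each core $C$ and $\eta>0$, there are $N\ge1$ and a measurable $G:\Omega^N\to\Pi\cup\{?\}$ such that $P_w(G\ne T_w)\le\eta$ on $C$ and $P_w(G\text{ is extravagant in }w)\le\eta$ on $K$.*

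**Proof.** If $C$ is empty, always guess '?'. Otherwise, let $C$ meet $q$ answers. For each such $T$, put

$$Z_T=(C\setminus T)\cup\{w:T\text{ is extravagant in }w\}.$$

The second set is empty if $c(T)=\infty$, and otherwise equals $K_{c(T)}\setminus T$. It is closed, since a limit point in $T$ would have rank below $c(T)$. So $Z_T$ is the union of a compact set and a proper set, and is proper. Take witnessing events $\Omega_i$, and choose $i\ge3$ with $w(\Omega_i)\ge2/3$ on $C\cap T$.

The set $Z'=\{z\in Z_T:z(\Omega_i)\ge1/i\}$ is compact, and the two members of any pair in $(C\cap T)\times Z'$ differ on some event. By compactness, finitely many events separate all such pairs by a common positive margin. The event $\Omega_i$ separates $C\cap T$ from $Z_T\setminus Z'$ by at least $1/3$. Hence there are events $B_1,\ldots,B_l$ and $\theta>0$ such that

$$\max_{e\le l}|w(B_e)-z(B_e)|\ge\theta\qquad\text{for all }w\in C\cap T,\ z\in Z_T.$$

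Say that $T$ *passes* iff the vector of observed frequencies of these events is at maximum-norm distance less than $\theta/2$ from the corresponding vector of chances for some world in $C\cap T$. By Chebyshev's inequality, for all large $N$, answer $T$ passes with chance at least $1-\eta/q$ on $C\cap T$ and at most $\eta/q$ on $Z_T$. Let $G$ be the unique answer that passes, if there is one, and '?' otherwise. Both claims follow from the union bound. $\dashv$

**Lemma 3 (what the Bayesian expects)** *Draw $W$ from a prior $\mu$ and sample from $W$. Let $L=L^{a,m}$. Let $G$ be a guess based on the first $N\ge1$ observations, with $\mathbb P(G\ne T_W)=u$ and $\mathbb P(G\text{ is extravagant in }W)\le\eta$. Then:*

*(a) $\mathbb E[L\mid X_1]\le10\delta_m$ and $\mathbb EL^2\le4$;*

*(b) $\mathbb E(L-L_N-a)^+\le30\delta_mu+\eta$;*

*(c) $\mathbb E\sup_{n\ge N}(1-\mu_n(T_W))^2\le5u$.*

**Proof.** Under $\mathbb P$, posterior probabilities are martingales for the filtration generated by $s$ and the observations. Suppose that an answer has posterior above $1-2\delta_m$ at a stopping time. Given the past, it is false with probability at most $2\delta_m$. By the maximal inequality, its posterior later falls below $2/3$ with conditional probability at most $\alpha=6\delta_m\le3/8$.

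(a) Each acceptance is therefore retracted with conditional probability at most $\alpha$, so $\mathbb P(L^{1,m}\ge k\mid X_1)\le\alpha^k$. Now

$$\sum_{k\ge1}\alpha^k\le10\delta_m,\qquad\sum_{k\ge1}(2k-1)\alpha^k\le4.$$

For $a=0$, a false answer is produced only if the first answer accepted is false or is retracted. That has conditional probability at most $8\delta_m$.

(b) For $n\ge N$, put $q_n=1-\mu_n(G)$, where $\mu_n(?)=0$. This is a nonnegative martingale with mean $u$. So the event $Q=\{\sup_{n\ge N}q_n\ge1/3\}$ has probability at most $3u$.

Case: $a=1$. Any retraction at a stage $n>N$ implies $Q$. For if $G$ is retracted, then $q_n>1/3$, and if another answer is retracted, then $q_{n-1}\ge1/2$. After the first such retraction, each further one requires a fresh acceptance. As in (a), the conditional expected number of further retractions is at most $10\delta_m$. This gives the bound $30\delta_mu$.

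Case: $a=0$. If $L>L_N$, then either $G$ is extravagant in $W$, or a false answer other than $G$ is accepted after stage $N$. Let $\tau$ be the first stage after $N$ at which some answer $T\ne G$ has posterior above $1-2\delta_m$. Then $\tau<\infty$ implies $Q$. The second alternative requires that $\tau<\infty$, and also that $T$ be false or that its posterior later fall below $2/3$. Its probability is therefore at most $3u\cdot8\delta_m$.

(c) The supremum is at most $1_{\{G\ne T_W\}}+\sup_{n\ge N}q_n^2$. By Doob's $L^2$ inequality, the last term has expectation at most $4\sup_n\mathbb Eq_n^2\le4u$. $\dashv$

**Lemma 4 (continuity of costs)** *Let priors $\mu^h$ and $\mu$ all dominate $\beta\nu'$, where $\beta>0$ and $\nu'$ is open-minded. Suppose that for each $n$ their mixtures satisfy $\sum_T\|M^{n}_{T,h}-M^n_T\|\to0$. Then at each finite horizon, the excess of each demand under $\mu^h$ converges to its excess under $\mu$.*

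**Proof.** Take densities with respect to $R=\int w^n\,d\nu'(w)$, which dominates every $w^n$. The vectors of densities of the $M^n_{T,h}$ converge in $L^1(R;\ell^1)$, and their sums are at least $\beta$. So the vectors of posterior probabilities converge in $\ell^1$, in $R$-probability and hence in $P_w$-probability for each $w$. This settles the convergence demands, by bounded convergence.

For a cost demand at $w$, any subsequence has a further subsequence along which the posterior vectors converge $P_w$-almost surely at all stages up to the horizon. Fix such a sample. For almost every $s$, no limiting posterior probability equals either threshold. Only finitely many answers have limiting posterior above $1/4$ at those stages, and the convergence is uniform over answers. So rule $m$ eventually produces the same outputs under $\mu^h$ as under $\mu$. Apply bounded convergence again. $\dashv$

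**Lemma 5 (the examples)** *Let $c$ be the number of nonzero coefficients in examples 1 and 3, and the degree plus one in example 2. Then the hypotheses of corollary 2 hold.*

**Proof.** In example 1, let $\Omega_i$ be the disc of radius $i$. In example 2, let $\Omega_i=\{|y|\le i\}$. In both cases the chance of $\Omega_i$ tends to zero as the coefficient vector tends to infinity within $K_k$. For polynomials, this follows by normalizing the coefficients and passing to a convergent subsequence, whose limit is nonzero almost everywhere. So the sets in the definition of properness are continuous images of closed, bounded sets of coefficients. Moreover, any sequence in $K_k$ that converges in $K$ has bounded, and hence convergent, coefficients.

In example 3, any sequence in $K_k$ has a subsequence along which the number of terms is fixed and each term behaves in one of two ways. Either it has a fixed exponent and a convergent coefficient, or its exponent tends to infinity. Terms of the second kind tend to zero almost everywhere. So $K_k$ is compact.

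In all three examples, then, every term present in a limiting world is present in the approximating worlds along a subsequence. Hence the limit has no greater rank, and it has smaller rank if its answer is different. So $c$ is a ranking. The condition on closures follows by letting one coefficient (the leading one, in example 2) tend to zero. $\dashv$
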